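\documentclass[acmsmall,nonacm]{acmart}
\setcopyright{none}
\usepackage{amsmath,amsthm,mathtools,booktabs}

\AtEndPreamble{%
\theoremstyle{acmdefinition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{observation}[theorem]{Observation}}

\DeclareMathOperator{\Shapley}{Shapley}
\DeclareMathOperator{\atoms}{atoms}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\fpsharpp}{\ensuremath{\mathrm{FP}^{\#\mathrm{P}}}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\CDist}{\mathsf{CDist}}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\Qnt}{\mathsf{Qnt}}
\newcommand{\Dup}{\mathsf{Dup}}
\newcommand{\cover}{\mathsf{cover}}
\newcommand{\edge}{\mathsf{edge}}
\def\exo{^{\mathsf{x}}}
\def\ndo{^{\mathsf{n}}}

\begin{document}

\title[A Short Proof of the Shapley Tractability Frontiers]{A Short Proof of the Shapley Tractability Frontiers for Aggregate Conjunctive Queries without Self-Joins}
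\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Shapley value measures how much a database fact contributes to the result of a query. Standke and Kimelfeld (2025) classified its data complexity for aggregates over conjunctive queries without self-joins, where the value of an answer is computed in polynomial time from a single atom. The problem is tractable for all such value functions if the query is all-hierarchical (for min, max and count-distinct), q-hierarchical (for average and fixed rational quantiles), or sq-hierarchical (for has-duplicates). Otherwise, some such value function makes it \fpsharpp-complete. For has-duplicates, the last statement requires a non-Boolean query, as Senellart and Gnatenko observed.

We give a short proof of the whole classification. All lower bounds come from one cooperative game, in which a set of vertices wins if it covers the edges of a bipartite graph. Each hard query realizes a multiple of this game or its dual, except for average, where the game is a linear combination of realizable ones. All upper bounds come from one recursion that computes the joint distribution of two answer counts in a random subdatabase. The only hardness result we import is that of counting vertex covers in bipartite graphs.
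\end{abstract}

\maketitle

\section{Introduction}

One way to explain the result of a database query is to let the facts play a cooperative game and to assign each fact its Shapley value~\cite{Shapley53}. Livshits, Bertossi, Kimelfeld and Sebag~\cite{LBKS21} determined when this value can be computed efficiently for Boolean conjunctive queries (CQs) without self-joins, and for sum and count over CQs without self-joins. More generally, an \emph{aggregate CQ} $\alpha\circ\tau\circ Q$ evaluates a CQ $Q$, gives each answer a number through a value function $\tau$, and applies an aggregate function $\alpha$ to the bag of these numbers. In this paper, CQs have no self-joins, and value functions are computable in polynomial time and \emph{localized}, that is, determined by one atom.

Standke and Kimelfeld~\cite{SK25} found the tractability frontier for six further aggregate functions. For each of them, Figure~\ref{fig:frontiers} names a class of CQs. Inside the class, the Shapley value has polynomial data complexity for every localized $\tau$. Outside, it is \fpsharpp-complete for some localized $\tau$. The upper bound for min and max also follows from independent work of Abramovich et al.~\cite{ADFKO25}. Senellart and Gnatenko~\cite[Appendix~G.2]{SG26} noted one necessary correction: a Boolean CQ never produces a duplicate, so the lower bound for has-duplicates must exclude Boolean CQs.

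The proof in~\cite{SK25}, which is the only one we know of, treats the aggregate functions largely one at a time. Its lower bounds have four sources. Non-hierarchical queries are handled by the hardness theorems of~\cite{LBKS21}. For average, set covers are counted using a two-parameter family of databases and the Kronecker product of a Hilbert matrix with a Hankel matrix of factorials. For quantiles, the hardness of a set-cover game is imported from Gilad et al.~\cite{GGKLS24}. For has-duplicates, the permanent is extracted from another linear system. On the algorithmic side, count-distinct is reduced to the Boolean case, and a dynamic-programming template is instantiated with three different data structures.

\paragraph{Contributions.}
We reprove the three dichotomies of~\cite{SK25}, with the above correction, as Theorems~\ref{thm:all}, \ref{thm:q} and~\ref{thm:sq}. They carry the same numbers in~\cite{SK25}. Our proof uses no earlier theorem on the complexity of the Shapley value. It is shorter for three reasons.

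First, one game suffices for all lower bounds. Let $N(C)$ be the number of edges that a vertex set $C$ touches in a bipartite graph with $m$ edges, and let $C$ win if $N(C)=m$. In the dual of this \emph{cover game}, $C$ wins if it contains an edge. The two games have the same Shapley values. Quantiles express the first, while duplicates and non-hierarchical joins express the second.

Second, average needs no counting reduction of its own. With $r$ extra zeros, an average query expresses the game $N(C)/(N(C)+r)$. By partial fractions, the cover game is a linear combination of these games for $r=1,\dots,m+1$. All of them have the same players, so linearity of the Shapley value finishes the proof, and the factorial weights play no role.

Third, one recursion suffices for all upper bounds, and it involves neither $\alpha$ nor $\tau$. It tracks the number of answers in a random subdatabase, before and after a given set of facts is deleted. Each aggregate function is then obtained from a single identity.

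\begin{figure}[t]
\small\centering
\begin{tabular}{llll}
\toprule
Aggregate function & Frontier & Hard value function & Game realized\\
\midrule
$\Min$, $\Max$, $\CDist$ & all-hierarchical & $1$ & dual of the cover game\\
$\Avg$ & q-hierarchical & $\chi(x>0)$ & $N/(N+r)$, for any $r\ge1$\\
$\Qnt_q$ & q-hierarchical & $\chi(x>0)$ & half the cover game\\
$\Dup$ (non-Boolean CQs) & sq-hierarchical & $|x|$ & dual of the cover game\\
\bottomrule
\end{tabular}
\caption{The frontiers of~\cite{SK25} for CQs without self-joins and localized value functions, and the reductions used here. The variable $x$ is a suitable free variable, and $\chi$ is the indicator. For CQs that are not all-hierarchical, every row uses the value function and the game of the first row.}
\Description{A table of aggregate functions with their tractability frontiers, hard value functions and realized games.}
\label{fig:frontiers}
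\end{figure}

Several ingredients are borrowed. The hardness of the dual game is in essence that of the query $R(x),S(x,y),T(y)$ in~\cite{LBKS21}. We reprove it by padding with extra players, as in~\cite{AK14,LBKS21}, and by Owen's integral formula~\cite{Owen72}. Our partial-fraction lemma is the classical inversion of the Hilbert matrix, and it is the only interpolation that remains. From~\cite{SK25} we take the padded incidence database, the idea that a quantile can test for a cover, the use of constant value functions, and the decompositions of count-distinct and has-duplicates by value. Deutch et al.~\cite{DFKM22} computed Shapley values through probabilistic databases. Our recursion follows that of Dalvi and Suciu~\cite{DS07}, with distributions combined by convolution as in~\cite{RS09,FHO12}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:machinery} presents the cover game and the recursion. The three dichotomies follow in Sections~\ref{sec:all}--\ref{sec:sq}. Section~\ref{sec:conclusion} notes that the proof also applies to the Banzhaf score.

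\section{Preliminaries}\label{sec:prelim}

We work in the framework of~\cite{SK25}. The indicator $\chi(\cdot)$ is $1$ if its argument holds and $0$ otherwise.

\paragraph{The Shapley value.}
A \emph{game} on a set $P$ of $n$ players is a function $\nu\colon 2^P\to\mathbb{Q}$ with $\nu(\emptyset)=0$. The Shapley value of $p\in P$ is the sum of the marginal contributions $\nu(C\cup\{p\})-\nu(C)$ over all $C\subseteq P\setminus\{p\}$, where a set of size $k$ has weight $k!(n-1-k)!/n!=\int_0^1t^k(1-t)^{n-1-k}\,dt$. Equivalently~\cite{Owen72},
\begin{equation}\label{eq:owen}
\Shapley(p,\nu)=\int_0^1\Ex\big[\nu(C_t\cup\{p\})-\nu(C_t)\big]\,dt,
\end{equation}
where $C_t$ contains each player other than $p$ independently with probability $t$. This value is linear in $\nu$. The \emph{dual} of $\nu$ is the game $\nu^*(C)\defeq\nu(P)-\nu(P\setminus C)$. The marginal contribution of $p$ to $C$ in $\nu^*$ equals that of $p$ to $P\setminus(C\cup\{p\})$ in $\nu$. Substituting $1-t$ for $t$ in~\eqref{eq:owen} thus gives $\Shapley(p,\nu^*)=\Shapley(p,\nu)$.

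\paragraph{Conjunctive queries.}
A database $D$ is a finite set of facts over a domain of constants that includes the integers. A CQ has the form $Q(\vec x)\leftarrow R_1(\vec z_1),\dots,R_\ell(\vec z_\ell)$, where each $\vec z_i$ lists variables and constants. The variables of $\vec x$ occur in the body and are \emph{free}, and the others are \emph{existential}. A CQ without free variables is \emph{Boolean}. We always assume that there are no self-joins, so the symbols $R_i$ are distinct. An assignment $h$ of constants to the variables is a \emph{homomorphism} to $D$ if $h(\varphi)\in D$ for every atom $\varphi$. It \emph{uses} the facts $h(\varphi)$ and yields the \emph{answer} $h(\vec x)$. The set of answers is $Q(D)$.

Two atoms are adjacent if they share a variable. This splits $Q$ into connected \emph{components}, and $Q(D)$ is the Cartesian product of their answer sets.

\paragraph{Hierarchical CQs.}
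Let $\atoms(x)$ be the set of atoms containing the variable $x$. The CQ $Q$ is
\begin{itemize}
\item \emph{all-hierarchical} if any two sets $\atoms(x)$ and $\atoms(y)$ are nested or disjoint;
\item \emph{q-hierarchical}~\cite{BKS17} if it is all-hierarchical, and $\atoms(x)\subsetneq\atoms(y)$ never holds with $x$ free and $y$ existential;
\item \emph{sq-hierarchical}~\cite{SK25} if it is all-hierarchical, and $\atoms(x)\subsetneq\atoms(y)$ never holds with $x$ free.
\end{itemize}
Each class contains the next. Each is closed under taking unions of components and under replacing a variable by a constant, since the remaining variables keep their sets of atoms. A \emph{root} is a variable that occurs in all atoms.

\begin{observation}\label{obs:root}
Let $Q$ be connected and all-hierarchical, with at least one variable. Then $Q$ has a root. If $Q$ is q-hierarchical and non-Boolean, it has a free root. If $Q$ is sq-hierarchical, all of its free variables are roots.
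\end{observation}
\begin{proof}
Choose $y$ with $\atoms(y)$ maximal. Any variable that shares an atom with $y$ occurs only in $\atoms(y)$, so $y$ is a root by connectivity. A free variable $x$ that is not a root has $\atoms(x)\subsetneq\atoms(y)$. This makes $y$ free in the q-hierarchical case, and is impossible in the sq-hierarchical case.
\end{proof}

\paragraph{Aggregate queries.}
A \emph{value function} $\tau$ maps answers to rational numbers in polynomial time. It is \emph{localized} if, for some atom $\varphi$, the \emph{value} $\tau(h(\vec x))$ of an assignment $h$ depends only on $h(\varphi)$. The aggregate query $A=\alpha\circ\tau\circ Q$ maps $D$ to $\alpha(B)$, where the bag $B$ has one entry $\tau(\vec a)$ for each $\vec a\in Q(D)$. We set $\alpha(\emptyset)=0$. On a nonempty bag with entries $b_1\le\dots\le b_k$, the functions $\Min$, $\Max$ and $\Avg$ have their usual meaning, $\CDist$ counts the distinct entries, and $\Dup$ indicates whether two entries are equal. For a fixed rational $q\in(0,1)$, the quantile $\Qnt_q$ is $\frac12(b_{\lceil qk\rceil}+b_{\lfloor qk+1\rfloor})$. (Sorting in decreasing order only exchanges $q$ with $1-q$.)

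\paragraph{The computational problem.}
The query $A$ is fixed. The input is a database $D$, partitioned into \emph{endogenous} facts $D\ndo$ and \emph{exogenous} facts $D\exo$, and a fact $f\in D\ndo$. The output $\Shapley(f,A)$ is the Shapley value of $f$ in the game $C\mapsto A(C\cup D\exo)-A(D\exo)$ on $D\ndo$. We call $Q$
\begin{itemize}
\item \emph{tractable for $\alpha$} if this problem is solvable in polynomial time for every localized $\tau$;
\item \emph{hard for $\alpha$} if it is \fpsharpp-complete, under polynomial-time Turing reductions, for some localized $\tau$.
\end{itemize}
Membership in \fpsharpp{} holds for all six aggregate functions. Indeed, multiply $\Shapley(f,A)$ by $2\cdot|D\ndo|!\cdot|Q(D)|!$ and by the denominators of the values of $\tau$ on $Q(D)$. The result is a sum, over subsets of $D\ndo$, of integers computable in polynomial time, and hence a difference of two \#P functions. For completeness, it therefore suffices to show \#P-hardness.

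\section{General Machinery}\label{sec:machinery}

\subsection{One Hard Game}

The following lemma will be used twice.

\begin{lemma}\label{lem:fractions}
Given rationals $g_0,\dots,g_d$, one can compute in polynomial time rationals $c_1,\dots,c_{d+1}$ such that
\[
\sum_{r=1}^{d+1}\frac{c_r}{k+r}=g_k\qquad\text{for }k=0,\dots,d.
\]
\end{lemma}
\begin{proof}
Let $w(z)=(z+1)\cdots(z+d+1)$, and let $u$ be the Lagrange polynomial of degree at most $d$ with $u(k)=g_kw(k)$ for $k=0,\dots,d$. The partial-fraction expansion of $u/w$ is $\sum_rc_r/(z+r)$, with $c_r=u(-r)/w'(-r)$.
\end{proof}

From now on, a \emph{graph} $G$ is bipartite, has $m\ge1$ edges, and has no isolated vertices. Its vertex set $V$ consists of positive integers, and its edges are numbered $1,\dots,m$. For $C\subseteq V$, let $N(C)$ be the number of edges with an endpoint in $C$. Define two games on $V$:
\[
\cover_G(C)\defeq\chi\big(N(C)=m\big),\qquad
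\edge_G(C)\defeq\chi\big(C\text{ contains both endpoints of some edge}\big).
\]
They are dual, since $C$ contains an edge exactly when $V\setminus C$ is not a vertex cover.

\begin{lemma}\label{lem:cover}
Given a graph $G$ and a vertex $v$, computing $\Shapley(v,\cover_G)=\Shapley(v,\edge_G)$ is \#P-hard.
\end{lemma}
\begin{proof}
Counting the vertex covers of a bipartite graph is \#P-hard~\cite{PB83}. An isolated vertex merely doubles the count, so we may start from a graph $G$ in our sense, with $n$ vertices. Let $\pi(t)$ be the probability of obtaining a vertex cover when each vertex is chosen independently with probability $t$. Write $(1-t)\pi(t)=\sum_{k=0}^{n+1}b_kt^k$.

For $r\ge1$, let $G_r$ be the disjoint union of $G$ and a star with $r$ leaves, one of which is $v$. Adding $v$ turns a non-cover $C$ of $G_r$ into a cover exactly when $C$ covers $G$, omits the center, and contains the other $r-1$ leaves. By~\eqref{eq:owen},
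\[
\sigma_r\defeq\Shapley(v,\cover_{G_r})=\int_0^1t^{r-1}(1-t)\pi(t)\,dt=\sum_{k=0}^{n+1}\frac{b_k}{k+r}.
\]
Lemma~\ref{lem:fractions}, with $d=n+1$ and $g_k=2^{-k}$, gives $\sum_rc_r\sigma_r=\sum_kb_k2^{-k}=\frac12\pi(\frac12)$. This is the number of vertex covers of $G$ divided by $2^{n+1}$.
\end{proof}

Suppose that the endogenous facts of a database $D$ are distinct facts $f_v$, one for each $v\in V$. For $C\subseteq V$, write $D_C\defeq D\exo\cup\{f_v\mid v\in C\}$. We say that $D$ \emph{realizes} a game $\nu$ for $A$ if $A(D_C)=\nu(C)$ for all $C$. In that case $\Shapley(f_v,A)=\Shapley(v,\nu)$.

All our databases come from a standard construction~\cite{LBKS21,SK25}. Let $x\ne y$ be variables of $Q$ that share an atom. Let $h_{a,b}$ send $x$ to $a$, $y$ to $b$, and every other variable to $0$. For a finite set $L$ of pairs of integers, put
\[
D(L)\defeq\{h_{a,b}(\varphi)\mid(a,b)\in L,\ \varphi\text{ an atom of }Q\}.
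\]
If an atom $\varphi$ contains $x$ but not $y$, then $h_{a,b}(\varphi)$ depends only on $a$, and we write it as $\varphi[a]$. Likewise, we write $\psi[b]$ if $\psi$ contains $y$ but not $x$.

\begin{lemma}\label{lem:embed}
The homomorphisms from $Q$ to $D(L)$ are exactly the $h_{a,b}$ with $(a,b)\in L$.
\end{lemma}
\begin{proof}
These maps are homomorphisms by construction. Conversely, as there are no self-joins, a homomorphism $h$ agrees on each atom with one of them. So $h$ sends all variables other than $x$ and $y$ to $0$, and an atom containing both $x$ and $y$ shows that $(h(x),h(y))\in L$.
\end{proof}

\begin{proposition}\label{prop:nonhier}
If $Q$ is not all-hierarchical, then $Q$ is hard for $\Min$, $\Max$, $\CDist$, $\Avg$ and $\Qnt_q$.
\end{proposition}
\begin{proof}
There are variables $x$ and $y$ that share an atom, an atom $\varphi$ with $x$ but not $y$, and an atom $\psi$ with $y$ but not $x$. Given a graph $G$, let $L$ be its set of edges, written as pairs $(u,v)$ with $u$ on the left side. In $D=D(L)$, let the endogenous facts be $f_u=\varphi[u]$ for the left vertices and $f_v=\psi[v]$ for the right ones. By Lemma~\ref{lem:embed},
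\begin{equation}\label{eq:nonempty}
Q(D_C)\ne\emptyset\iff\edge_G(C)=1.
\end{equation}
Take $\tau\equiv1$. All five aggregate functions equal $1$ on a nonempty bag of ones. Hence $D$ realizes $\edge_G$, and Lemma~\ref{lem:cover} applies.
\end{proof}

\subsection{One Counting Algorithm}

Given $D$, let $W$ be the random subdatabase that contains all exogenous facts, and each of the $n$ endogenous facts independently with probability $t$. We treat $t$ as an indeterminate. The probability of any event is then an integer polynomial of degree at most $n$ whose coefficients are at most $3^n$ in absolute value, so arithmetic on probabilities takes polynomial time.

To compute Shapley values, \emph{it suffices to compute the polynomial $\Ex[A(W)]$ for every given database}. Indeed, by~\eqref{eq:owen}, we can compute it once with $f$ made exogenous and once with $f$ deleted, and integrate the difference.

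Let $K\defeq|Q(W)|$. For a finite set $X$ of numbers, let $K_X$ count the answers in $Q(W)$ with value in $X$.

\begin{lemma}\label{lem:count}
Let $Q$ be q-hierarchical and $\tau$ localized. Given $D$ and $X$, the joint distribution of $(K_X,K)$ is computable in polynomial time.
\end{lemma}
\begin{proof}
Let $\tau$ be localized on $\varphi$. Let $F$ consist of the facts $h(\varphi)$, where $h$ is a homomorphism to $D$ whose value is not in $X$. By locality and the absence of self-joins, a homomorphism to $D$ avoids $F$ if and only if its value is in $X$. Hence $(K_X,K)$ equals
\[
Z_Q\defeq\big(|Q(W\setminus F)|,\,|Q(W)|\big).
\]
Keeping $D$ and $F$ fixed, we compute the distribution of $Z_Q$ by recursion on $Q$.
\begin{itemize}
\item If $Q$ is a single atom without variables, then $Z_Q$ depends on the presence of one fact, and its distribution is immediate.
\item If $Q$ is disconnected, then $Z_Q$ is the coordinatewise product of the pairs $Z_{Q'}$ of its components $Q'$. These are independent, because the components share no relation symbol.
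\item Otherwise, Observation~\ref{obs:root} gives a root $x$, which is free unless $Q$ is Boolean. For each constant $a$ of $D$, obtain $Q_a$ by replacing $x$ with $a$ and dropping $x$ from the head. The pair $Z_{Q_a}$ depends only on facts that carry $a$ in the positions where the atom of their relation has $x$. Thus these pairs are independent. If $x$ is free, different constants $a$ give different answers, so $Z_Q=\sum_aZ_{Q_a}$. If $Q$ is Boolean, $Z_Q$ is this sum with both coordinates capped at $1$.
\end{itemize}
All counts are at most $|D|^\ell$, where $\ell$ is the number of atoms. So we can find the distribution of a sum or product of two independent pairs by listing their polynomially many joint outcomes, and we form longer sums and products one term at a time. Each recursive call removes an atom or a variable, so the recursion has constant depth and makes polynomially many calls.
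\end{proof}

\begin{proposition}\label{prop:easy}
If $Q$ is q-hierarchical, then $Q$ is tractable for $\Min$, $\Max$, $\CDist$, $\Avg$ and $\Qnt_q$.
\end{proposition}
\begin{proof}
Let $a_1<\dots<a_s$ be the values of $\tau$ on $Q(D)$, and let $B$ be the bag of values of $Q(W)$. For count-distinct we have $\Ex[\CDist(B)]=\sum_i\Pr[K_{\{a_i\}}>0]$, which Lemma~\ref{lem:count} provides.

Let $\alpha$ be one of the other four functions, and set $a_0=0$. Every entry $b$ of $B$ satisfies $b=\sum_{i=1}^s(a_i-a_{i-1})\chi(b\ge a_i)$. Let $B_i$ arise from $B$ by replacing each entry $b$ with $\chi(b\ge a_i)$. This replacement keeps a sorted list sorted, and on bags of a given size, $\alpha$ is a linear function of the sorted list. Therefore
\[
\alpha(B)=\sum_{i=1}^s(a_i-a_{i-1})\,\alpha(B_i).
\]
The bag $B_i$ consists of $K_X$ ones and $K-K_X$ zeros, where $X=\{a_i,\dots,a_s\}$. So Lemma~\ref{lem:count} yields each $\Ex[\alpha(B_i)]$, and hence $\Ex[\alpha(B)]$.
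\end{proof}

\section{Count Distinct, Min, Max}\label{sec:all}

\begin{theorem}\label{thm:all}
Let $\alpha\in\{\CDist,\Min,\Max\}$. A CQ without self-joins is tractable for $\alpha$ if it is all-hierarchical, and hard for $\alpha$ otherwise.
\end{theorem}
\begin{proof}
Let $Q$ be all-hierarchical. Make all of its variables free, and let $\tau$ ignore the new coordinates. The new CQ is q-hierarchical, and $\tau$ is still localized. On every database, the same values occur as before, possibly with other multiplicities. Since $\alpha$ ignores multiplicities, the aggregate query computes the same function, and Proposition~\ref{prop:easy} applies. The lower bound is Proposition~\ref{prop:nonhier}.
\end{proof}

\section{Average and Quantile}\label{sec:q}

\begin{theorem}\label{thm:q}
Let $\alpha$ be $\Avg$, or $\Qnt_q$ for a fixed rational $q\in(0,1)$. A CQ without self-joins is tractable for $\alpha$ if it is q-hierarchical, and hard for $\alpha$ otherwise.
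\end{theorem}
\begin{proof}
By Propositions~\ref{prop:easy} and~\ref{prop:nonhier}, it remains to prove hardness when $Q$ is all-hierarchical but not q-hierarchical. Then $\atoms(x)\subsetneq\atoms(y)$ for some free $x$ and existential $y$. Fix an atom $\psi$ with $y$ but not $x$. Let $\tau$ be $1$ if the $x$-coordinate of the answer is a positive number, and $0$ otherwise. It is localized on any atom containing $x$.

Given a graph $G$ and integers $r,s\ge0$, let
\[
L_{r,s}\defeq\{(e,v)\mid v\text{ is an endpoint of edge }e\}\ \cup\ \{(-i,0)\mid1\le i\le r\}\ \cup\ \{(m+i,0)\mid1\le i\le s\}.
\]
In $D=D(L_{r,s})$, let the endogenous facts be $f_v=\psi[v]$ for $v\in V$. By Lemma~\ref{lem:embed}, the homomorphisms to $D_C$ are the $h_{a,b}$ with $(a,b)\in L_{r,s}$ and $b\in C\cup\{0\}$. Since $x$ is free and $y$ is not, two of them yield the same answer exactly when they have the same $a$. Hence
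\begin{equation}\label{eq:bag}
\text{the bag of values of $Q(D_C)$ consists of $r$ zeros and $s+N(C)$ ones.}
\end{equation}

\emph{Quantile.} Write $q=i/j$ with integers $0<i<j$, and take $r=im$ and $s=(j-i-1)m$. The bag has size $k=(j-1)m+N(C)$, so $qk\le r$, with equality exactly when $N(C)=m$. If $qk<r$, then the positions $\lceil qk\rceil$ and $\lfloor qk+1\rfloor$ are at most $r$ and hold zeros. If $qk=r$, they are $r$ and $r+1$ and hold a zero and a one. Thus $D$ realizes $\frac12\cover_G$, and Lemma~\ref{lem:cover} applies.

\emph{Average.} By~\eqref{eq:bag}, for $r\ge1$ the database $D(L_{r,0})$ realizes the game $\nu_r(C)=N(C)/(N(C)+r)$ on $V$. Apply Lemma~\ref{lem:fractions} with $d=m$ and $g_k=\chi(k=m)/m$. For every $C\subseteq V$,
\[
\sum_{r=1}^{m+1}c_r\,\nu_r(C)=N(C)\cdot g_{N(C)}=\cover_G(C).
\]
By linearity, $\Shapley(v,\cover_G)=\sum_rc_r\Shapley(v,\nu_r)$. So $m+1$ oracle calls solve the problem of Lemma~\ref{lem:cover}.
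\end{proof}

\begin{example}
For a graph with two edges, the identity is $\cover_G=15\nu_1-90\nu_2+90\nu_3$. The right side is $0$ if $N(C)=0$, it is $\frac{15}2-30+\frac{45}2=0$ if $N(C)=1$, and it is $10-45+36=1$ if $N(C)=2$.
\end{example}

\section{Has-Duplicates}\label{sec:sq}

For a Boolean CQ, $\Dup$ is always $0$, and so is every Shapley value~\cite{SG26}. The next theorem covers all other CQs.

\begin{theorem}\label{thm:sq}
A non-Boolean CQ without self-joins is tractable for $\Dup$ if it is sq-hierarchical, and hard for $\Dup$ otherwise.
\end{theorem}
\begin{proof}
\emph{Algorithm.} Let $Q$ be sq-hierarchical, and let $Q_1$ be the component of the atom on which $\tau$ is localized. We can view $\tau$ as a localized value function for $Q_1$. Let $K_a$ count the answers of value $a$ in $Q_1(W)$. Let $M$ count the answers on $W$ of the rest of $Q$, with $M=1$ if $Q=Q_1$. Then $a$ has multiplicity $MK_a$ in the bag of values of $Q(W)$.

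By Observation~\ref{obs:root}, every atom of $Q_1$ contains all free variables of $Q_1$. So any fact used by a homomorphism of $Q_1$ determines its answer, and the counts $K_a$ depend on pairwise disjoint sets of facts. The count $M$ depends on other relations. All these counts are therefore independent, and
\[
\Ex[A(W)]=\Pr[M=1]\Big(1-\prod_a\Pr[K_a\le1]\Big)+\Pr[M\ge2]\Big(1-\prod_a\Pr[K_a=0]\Big),
\]
where $a$ ranges over the values of $\tau$ on $Q_1(D)$. Lemma~\ref{lem:count} provides each of these probabilities (for $M$, use a constant value function).

\emph{Hardness when $Q$ is all-hierarchical but not sq-hierarchical.} We have $\atoms(x)\subsetneq\atoms(y)$ for some free $x$ and some $y$. Fix an atom $\psi$ with $y$ but not $x$. Let $\tau$ be the absolute value of the $x$-coordinate (and $0$ if it is not an integer), which is localized. Given a graph $G$, let $L$ contain the two pairs $(e,u)$ and $(-e,v)$ for each edge $e$ with left endpoint $u$ and right endpoint $v$. In $D=D(L)$, let the endogenous facts be $f_w=\psi[w]$ for $w\in V$.

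The pairs in $L$ have distinct first entries, so they yield distinct answers. By Lemma~\ref{lem:embed}, the values of $Q(D_C)$ are edges, and each edge occurs once for each of its endpoints in $C$. Thus $D$ realizes $\edge_G$, and Lemma~\ref{lem:cover} applies.

\emph{Hardness when $Q$ is not all-hierarchical.} Take $\tau\equiv1$, so that $\Dup$ tests for at least two answers. Start from the database $D$ in the proof of Proposition~\ref{prop:nonhier}. On $D_C$, the component of $x$ and $y$ has some number $k$ of answers, and every other component has exactly one. By~\eqref{eq:nonempty}, $k\ge1$ exactly when $\edge_G(C)=1$.

Choose a component $Q'$ with a free variable. Add its atoms to $D$ as exogenous facts, with all variables replaced by $-1$. The old facts give variables only nonnegative values. As $Q'$ is connected, a homomorphism of $Q'$ that uses one new fact therefore uses only new facts, and $Q'$ gains exactly one answer. Now $Q$ has $k+1$ answers if $Q'$ contains $x$ and $y$, and $2k$ answers otherwise. Either number is at least two exactly when $k\ge1$. So the new database realizes $\edge_G$, and Lemma~\ref{lem:cover} applies.
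\end{proof}

\begin{remark}
For $Q(x)\leftarrow R(x,y),S(y)$, the reduction in~\cite[Lemma~E.2]{SK25} uses the value function $\max(x,0)$ and encodes the elements of a set system as positive integers $x$. Two chosen sets with a common element then produce a single answer for that element, whereas that argument needs a duplicate. Our answers $e$ and $-e$ avoid this problem. We make no hardness claim for $\Dup$ with $\max(x,0)$, and the theorem does not require one.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

Apart from Lemma~\ref{lem:cover}, every reduction above is an identity between games on the same players, so it is not tied to the Shapley weights. Consider the Banzhaf score, to which the lower bounds of~\cite{SK25} were not known to extend (see Section~3.2 there). Up to normalization, this score is the integrand of~\eqref{eq:owen} at $t=\frac12$. It is linear and invariant under duality, it lies in \fpsharpp{} by the same argument, and our algorithms compute the entire integrand. In the proof of Lemma~\ref{lem:cover}, the score of $v$ in $G_1$ is already $\frac12\pi(\frac12)$. Hence Theorems~\ref{thm:all}, \ref{thm:q} and~\ref{thm:sq} hold for the Banzhaf score under the same hypotheses.

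The absence of self-joins is used in both Lemma~\ref{lem:embed} and Lemma~\ref{lem:count}, and our algorithms need the value function to be localized. We have not addressed the questions raised in~\cite{SK25} of relaxing these assumptions and of classifying each value function individually.

\end{document}
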